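# MARGINAL VALUES IN PARAMETERIZED OPTIMIZATION BY COMPACTNESS AND SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 1981 Rockafellar stated two inclusions for the optimal value function of a lower semicontinuous, locally uniformly inf-compact problem with finitely many parameters. One estimates the Clarke subgradients, the other the singular subgradients. We derive the first from the definitions by one compactness argument and one separation of convex sets, followed by elementary duality. Proximal subgradients are not needed, and the parameters may range over any separated locally convex space.

The second inclusion is false as stated, as an example with two parameters shows. The same short proof yields a corrected version under no additional hypothesis. For finitely many parameters we also recover the original version when the singular multipliers generate a closed convex cone containing no line, and Rockafellar's Lipschitz criterion in full.

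## 1. INTRODUCTION

Let $\mathcal U$ and $\mathcal X$ be real, separated, locally convex spaces, and let $F:\mathcal U\times\mathcal X\to(-\infty,+\infty]$. Minimizing $F(u,x)$ in $x$ for each parameter vector $u$ produces an optimal value and a solution set,

$$p(u)=\inf_{x\in\mathcal X}F(u,x),\qquad X(u)=\operatorname*{arg\,min}_{x\in\mathcal X}F(u,x).\tag{1.1}$$

Generalized rates of change of $p$ can be bounded in terms of the multiplier sets

$$\begin{aligned}M(u)&=\{y\mid (y,0)\in\partial F(u,x)\text{ for some }x\in X(u)\},\\ M_0(u)&=\{y\mid (y,0)\in\partial^\circ F(u,x)\text{ for some }x\in X(u)\}.\end{aligned}\tag{1.2}$$

Here $\partial$ and $\partial^\circ$ denote the sets of Clarke subgradients and singular subgradients, defined below. The main theorem of Rockafellar's paper [1, Theorem 1] asserts that if $\mathcal U=R^m$, $F$ is lower semicontinuous and satisfies (1.5) below, and $p(u)$ is finite, then

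$$\partial p(u)\subset\operatorname{cl\,co}\,[M(u)+M_0(u)],\tag{1.3}$$

$$\partial^\circ p(u)\subset\operatorname{cl\,co}M_0(u).\tag{1.4}$$

The proof in [1] starts from a representation of $\partial p$ by limits of proximal subgradients [2], which in turn depends on Clarke's proximal normal formula [3]. Later treatments likewise estimate limiting subgradients first and then appeal to a representation theorem. See [4] and [5, Theorems 10.13 and 8.49] in finite dimensions, and [6] in Asplund spaces.

The locally Lipschitzian case goes back to Hiriart-Urruty [7]. For that case Bouza, Quintana and Tammer [8, Lemma 3.6] give a direct proof in Banach spaces, the closest in outline to ours. They compare directional derivatives of $p$ and $F$, and then produce multipliers by means of Ekeland's principle and weak\* compactness.

We prove (1.3) in §2 with no representation theorem, variational principle, Lipschitz hypothesis or restriction on dimension. The comparison of difference quotients along convergent optimal solutions is borrowed: it appears in [1, (2.12)] and [8], and is akin to the rules for images of Clarke tangent cones in [9]. The simplification comes from making the comparison on a *fixed open set of directions*, after which the separation theorem supplies the multiplier at once.

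Inclusion (1.4) cannot be proved as printed, because it is false; §3 gives a counterexample. Theorem 1 contains a correction, which implies (1.4) whenever the formula for $\partial^\circ p(u)$ invoked in [1] is valid. Corollary 2 and Theorem 2 establish (1.4) itself under explicit conditions. We do not treat the results of [1] on augmented Lagrangians.

As in [1], we assume throughout that $F$ is lower semicontinuous and that

$$\begin{gathered}\text{for each }\bar u\in\mathcal U\text{ and }\alpha\in R\text{, the sets }\{x\mid F(u,x)\le\alpha\}\\ \text{lie in a single compact set for all }u\text{ near }\bar u.\end{gathered}\tag{1.5}$$

Then $X(u)\neq\emptyset$ wherever $p(u)<\infty$, and $p>-\infty$. Also, $p$ is lower semicontinuous. Indeed, if a net $u_i\to u$ has $p(u_i)\le\alpha$, then points $x_i\in X(u_i)$ have a cluster point $x$, and $p(u)\le F(u,x)\le\alpha$.

The following definitions will be applied to both $p$ and $F$. Let $f$ be a lower semicontinuous function on a locally convex space $Z$, finite at $z$. For a nonempty set $V\subset Z$, put

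$$f^\uparrow[z;V]=\limsup_{\substack{z'\to z,\ f(z')\to f(z)\\ t\downarrow0}}\ \inf_{h'\in V}\frac{f(z'+th')-f(z')}{t}.\tag{1.6}$$

Writing $N(h)$ for the family of neighborhoods of $h$, one defines the *subderivative*, the *subgradients* and the *singular subgradients* by

$$\begin{aligned}f^\uparrow(z;h)&=\sup_{V\in N(h)}f^\uparrow[z;V],\\ \partial f(z)&=\{y\in Z^*\mid\langle y,h\rangle\le f^\uparrow(z;h)\text{ for all }h\},\\ \partial^\circ f(z)&=\{y\in Z^*\mid\langle y,h\rangle\le0\text{ whenever }f^\uparrow(z;h)<\infty\}.\end{aligned}\tag{1.7}$$

Since (1.6) can only increase as $V$ shrinks, open convex neighborhoods suffice in the supremum. Closures in dual spaces are weak\* closures, and $\sup\emptyset=-\infty$. For a set $A$ in a space or in its dual, $A^-$ denotes the polar cone, consisting of the elements whose pairing with every member of $A$ is nonpositive.

Only one property of subderivatives is needed, their sublinearity [10]:

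$$\{(h,\beta)\in Z\times R\mid f^\uparrow(z;h)\le\beta\}\ \text{ is a convex cone containing the origin.}\tag{1.8}$$

For completeness we recall the standard verification. The choice $h'=0$ gives $f^\uparrow(z;0)\le0$, and rescaling $t$ gives positive homogeneity. Suppose $f^\uparrow(z;h_j)<\beta_j$ for $j=1,2$. Given $V\in N(h_1+h_2)$, take $V_j\in N(h_j)$ with $V_1+V_2\subset V$. By (1.6) and lower semicontinuity, there are $W\in N(z)$ and $\eta>0$ such that, whenever $z''\in W$, $f(z'')<f(z)+\eta$ and $0<t<\eta$, some $h_2'\in V_2$ satisfies $f(z''+th_2')\le f(z'')+t\beta_2$.

Shrink $V_1$ so that $z'+tV_1\subset W$ for all $z'$ near $z$ and all small $t$. Once $(z',f(z'),t)$ is close enough to $(z,f(z),0)$, some $h_1'\in V_1$ satisfies $f(z'+th_1')\le f(z')+t\beta_1<f(z)+\eta$. Taking $z''=z'+th_1'$, we get $f^\uparrow[z;V]\le\beta_1+\beta_2$, and (1.8) follows.

## 2. SEPARATION AND THE SUBDIFFERENTIATION FORMULA

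To state the singular estimate correctly, we must distinguish two cones of directions:

$$\begin{aligned}D(u)&=\{h\mid \sup_{V\in N(h)}p^\uparrow[u;V]<\infty\},\\ E(u)&=\{h\mid p^\uparrow[u;V]<\infty\text{ for each }V\in N(h)\}.\end{aligned}\tag{2.1}$$

They differ only in whether the bound may depend on $V$. By definition $\partial^\circ p(u)=D(u)^-$, and the correction to (1.4) consists in replacing $D(u)$ by $E(u)$.

**THEOREM 1.** *Let $F$ be lower semicontinuous and satisfy* (1.5), *and let $p(u)$ be finite. Then*

$$h\in E(u)\quad\text{and}\quad p^\uparrow(u;h)\le\sup_{y\in M(u)}\langle y,h\rangle\qquad\text{for every }h\in M_0(u)^-.\tag{2.2}$$

*Consequently*

$$\partial p(u)\subset\operatorname{cl\,co}\,[M(u)+M_0(u)],\qquad E(u)^-\subset\operatorname{cl\,co}M_0(u).\tag{2.3}$$

**Proof.** *Compactness.* Let $V\subset\mathcal U$ be nonempty, open and convex, and put $q=p^\uparrow[u;V]$. Take a net $(u_i,t_i)$ with $u_i\to u$, $p(u_i)\to p(u)$ and $0<t_i\to0$ that realizes the upper limit $q$. Choose $x_i\in X(u_i)$. By (1.5), we may pass to a subnet and suppose $x_i\to x$. Then

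$$p(u)\le F(u,x)\le\lim F(u_i,x_i)=p(u),$$

so $x\in X(u)$ and $F(u_i,x_i)\to F(u,x)$. By the definition of $p$,

$$\inf_{(h',w)\in V\times\mathcal X}\frac{F(u_i+t_ih',x_i+t_iw)-F(u_i,x_i)}{t_i}=\inf_{h'\in V}\frac{p(u_i+t_ih')-p(u_i)}{t_i}\longrightarrow q.$$

Since $V\times\mathcal X$ is a neighborhood of each of its points, it follows that

$$F^\uparrow(u,x;h',w)\ge q\qquad\text{for all }(h',w)\in V\times\mathcal X.\tag{2.4}$$

*Separation.* Now let $h\in M_0(u)^-$, let $V$ be an open convex neighborhood of $h$, and suppose $q>-\infty$. The epigraph of $F^\uparrow(u,x;\cdot,\cdot)$ is a convex cone containing the origin, and by (2.4) it misses the nonempty open convex set

$$V\times\mathcal X\times(-\infty,q).$$

Hence some continuous linear functional is nonpositive on the epigraph and positive on this open set. Being bounded below on the latter, it has the form

$$(h',w,\beta)\mapsto\langle y,h'\rangle-\lambda\beta\qquad\text{with }\lambda\ge0.$$

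If $\lambda=0$, nonpositivity says that $(y,0)\in\partial^\circ F(u,x)$, while positivity gives $\langle y,h\rangle>0$. This contradicts $h\in M_0(u)^-$. We may therefore scale so that $\lambda=1$. Nonpositivity now says that $(y,0)\in\partial F(u,x)$, and positivity gives $\langle y,h\rangle\ge q$.

Thus for every such $V$, either $p^\uparrow[u;V]=-\infty$ or $p^\uparrow[u;V]\le\langle y,h\rangle$ for some $y\in M(u)$. This proves both assertions in (2.2).

*Duality.* The set $M_0(u)$ is a cone containing $0$, so taking polars in $M_0(u)^-\subset E(u)$ gives the second inclusion in (2.3). For the first, let $\bar y\in\partial p(u)$. Then $p^\uparrow(u;0)\ge0$, and (2.2) with $h=0$ shows that $M(u)\ne\emptyset$. The support function of $M(u)+M_0(u)$ therefore equals that of $M(u)$ on $M_0(u)^-$, and equals $+\infty$ elsewhere. By (2.2) it majorizes $p^\uparrow(u;\cdot)$, and hence $\langle\bar y,\cdot\rangle$. This means that $\bar y\in\operatorname{cl\,co}\,[M(u)+M_0(u)]$. ∎

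The subderivative estimate [1, Theorem 2], obtained there by a further duality argument, is already contained in the first step.

**COROLLARY 1.** *With $F$ and $u$ as in Theorem 1,*

$$p^\uparrow(u;h)\le\sup_{x\in X(u)}\ \inf_{w\in\mathcal X}F^\uparrow(u,x;h,w)\qquad\text{for all }h\in\mathcal U.\tag{2.5}$$

**Proof.** By (2.4), the right side bounds $p^\uparrow[u;V]$ for every open convex $V\in N(h)$. ∎

The infimum over $w$ in (2.5) need not be lower semicontinuous in $h$, which obstructs a direct passage from (2.5) to multipliers. This is why the separation above is carried out before $V$ is allowed to shrink.

**COROLLARY 2.** *With $F$ and $u$ as in Theorem 1,*

$$\partial^\circ p(u)\subset\Big\{h\in M_0(u)^-\ \Big|\ \sup_{y\in M(u)}\langle y,h\rangle<\infty\Big\}^-.\tag{2.6}$$

*In particular,* (1.4) *holds if $M(u)$ is empty or weak\* bounded. If $X(u)$ is a singleton, then $\partial p(u)\subset M(u)$ and $\partial^\circ p(u)\subset M_0(u)$.*

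**Proof.** By (2.2), the set in braces lies in $D(u)$, which gives (2.6). When $M(u)$ is empty or weak\* bounded, that set is all of $M_0(u)^-$.

If $X(u)=\{x\}$, then (2.5) gives $p^\uparrow(u;h)\le F^\uparrow(u,x;h,w)$ for all $(h,w)$. The last two inclusions then follow from the definitions (1.7). ∎

## 3. THE ROLE OF POINTEDNESS

We now show that (1.4) can fail when there are just two optimal solutions.

**EXAMPLE.** Take $\mathcal U=R^2$ and $\mathcal X=R$. Let

$$\sigma_\pm(u)=\sup\{\langle y,u\rangle\mid \pm y_1\ge y_2^2\}$$

be the support functions of two opposite parabolic regions (functions of this kind are stock examples in convex analysis [11, §10]). They are nonnegative, lower semicontinuous and sublinear. Explicitly, $\sigma_\pm(u)=u_2^2/(4|u_1|)$ if $\pm u_1<0$, $\sigma_\pm(0)=0$, and $\sigma_\pm=+\infty$ elsewhere. Define

$$F(u,1)=\sigma_+(u),\qquad F(u,-1)=\sigma_-(u),\qquad F(u,x)=+\infty\ \text{ for }x\ne\pm1.$$

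Then $F$ is lower semicontinuous and satisfies (1.5). We have $p(0)=0$, $X(0)=\{1,-1\}$, and $p(u)=u_2^2/(4|u_1|)$ for $u_1\neq0$.

Points near $(0,\pm1)$ at which $F$ is finite have $x=\pm1$. Sublinearity therefore gives

$$F^\uparrow(0,\pm1;h,0)\le\sigma_\pm(h)<\infty\qquad\text{when }\pm h_1<0.$$

Each $y\in M_0(0)$ is thus nonpositive on one of the half-planes $h_1<0$ and $h_1>0$. This forces $y_2=0$, so

$$\operatorname{cl\,co}M_0(0)\subset R\times\{0\}.\tag{3.1}$$

On the other hand, for any real $b$ the function $p$ is smooth near $v=(\mp1,2b)$, with $\nabla p(v)=(\pm b^2,b)$. As $s\downarrow0$ we have $sv\to0$, $p(sv)\to0$, and

$$\frac{p(sv+s^2h')-p(sv)}{s^2}=\frac{p(v+sh')-p(v)}{s}\longrightarrow\langle\nabla p(v),h'\rangle$$

uniformly for bounded $h'$. Hence $p^\uparrow(0;h)\ge b^2|h_1|+bh_2$ for every $b$, and so $p^\uparrow(0;h)=+\infty$ for every $h\ne0$. Consequently

$$\partial^\circ p(0)=R^2,\tag{3.2}$$

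and (1.4) fails, although all the hypotheses of [1, Theorem 1] are met.

With finitely many parameters, such a failure requires $\operatorname{cl\,co}M_0(u)$ to contain a line. Pointedness conditions of this kind are familiar from later work (cf. [5, Theorem 8.49]), and the last assertion below is the Lipschitz criterion of [1, Corollary 3]. We deduce both assertions from (2.2), so that neither rests on proximal analysis. The method is the successive halving used in the open mapping theorem, and the intermediate inequality (3.4) is a variant of Rockafellar's theorem on interior tangent directions [12].

**THEOREM 2.** *Let $F$ and $u$ be as in Theorem 1, with $\mathcal U=R^m$. If $\operatorname{cl\,co}M_0(u)$ contains no line, then*

$$\partial^\circ p(u)\subset\operatorname{cl\,co}M_0(u).$$

*If $M_0(u)=\{0\}$, then $p$ is finite and Lipschitz continuous near $u$.*

**Proof.** The absence of lines means that the convex cone $M_0(u)^-$ has nonempty interior. Let $h$ be an interior point and $B$ the closed unit ball, and choose $\varepsilon>0$ with $h+2\varepsilon B\subset M_0(u)^-$. Cover $h+2\varepsilon B$ by finitely many open balls $V$ of radius $\varepsilon/2$ centered in it. The centers belong to $E(u)$ by (2.2), so some real $\beta>0$ exceeds all the values $p^\uparrow[u;V]$.

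Call $(v,t)$ *$\eta$-close* if $|v-u|<\eta$, $p(v)<p(u)+\eta$ and $0<t<\eta$. By (1.6) and the lower semicontinuity of $p$, there is an $\eta>0$ such that

$$\begin{gathered}\text{if }(v,t)\text{ is }\eta\text{-close and }g\in h+2\varepsilon B,\text{ then}\\ p(v+tg')\le p(v)+\beta t\ \text{ for some }g'\in g+\varepsilon B.\end{gathered}\tag{3.3}$$

Put $\delta=\eta/(1+\beta+2|h|+2\varepsilon)$. We claim that

$$p(v+tg)\le p(v)+\beta t\qquad\text{if }(v,t)\text{ is }\delta\text{-close and }g\in h+\varepsilon B.\tag{3.4}$$

Fix such $v,t,g$ and set $t_j=2^{-j}t$. Starting from $g_0=g$, we construct $g_j\in h+\varepsilon B$ so that the points $v_j=v+tg-t_jg_j$ satisfy

$$p(v_j)\le p(v)+\beta(t-t_j).\tag{3.5}$$

For $j=0$ this holds because $v_0=v$. Given $g_j$, the pair $(v_j,t_{j+1})$ is $\eta$-close by (3.5) and the choice of $\delta$. Apply (3.3) to this pair and the direction $2g_j-h\in h+2\varepsilon B$. With the resulting $g'$, put $g_{j+1}=2g_j-g'$. Then

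$$|g_{j+1}-h|=|(2g_j-h)-g'|\le\varepsilon,\qquad v_{j+1}=v_j+t_{j+1}g',$$

and $p(v_{j+1})\le p(v_j)+\beta t_{j+1}$ gives (3.5) for $j+1$. Since $v_j\to v+tg$, lower semicontinuity yields (3.4).

Taking $g=h$ in (3.4), we see that $p^\uparrow(u;h)\le\beta$. Thus $D(u)$ contains the interior of $M_0(u)^-$, which is dense in $M_0(u)^-$. Taking polars proves the first assertion.

If $M_0(u)=\{0\}$, we may take $h=0$. Then (3.4) gives

$$p(v')\le p(v)+(\beta/\varepsilon)|v'-v|$$

whenever $|v-u|<\delta$, $p(v)<p(u)+\delta$ and $|v'-v|<\varepsilon\delta$. The case $v=u$ shows that $p<p(u)+\delta$ near $u$. The inequality therefore applies to all $v,v'$ in a sufficiently small ball about $u$. ∎

**Remark.** The correction in Theorem 1 retains the singular estimate that the argument in [1] actually establishes. Let $\mathcal U=R^m$. A vector $y$ is a proximal subgradient of $p$ at $v$ if, for some $r>0$ and all $v'$ near $v$,

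$$p(v')\ge p(v)+\langle y,v'-v\rangle-r|v'-v|^2.$$

Let $Y_0(u)$ consist of the limits $y=\lim\lambda_ky^k$, where $\lambda_k\downarrow0$, $y^k$ is a proximal subgradient at $u^k$, $u^k\to u$ and $p(u^k)\to p(u)$. In [1] it is shown that $Y_0(u)\subset M_0(u)$. Inclusion (1.4) is then inferred from the identity $\partial^\circ p(u)=\operatorname{cl\,co}Y_0(u)$, quoted in [1, (2.5)].

Suppose $y\in Y_0(u)$ and $\langle y,h\rangle>0$. Choose a bounded $V\in N(h)$ with $\inf_V\langle y,\cdot\rangle>0$, so that $\inf_V\langle y^k,\cdot\rangle\to\infty$. For sufficiently small $t_k\downarrow0$, the proximal inequality gives

$$\frac{p(u^k+t_kh')-p(u^k)}{t_k}\ge\langle y^k,h'\rangle-1\qquad\text{for all }h'\in V.$$

Hence $p^\uparrow[u;V]=\infty$ and $h\notin E(u)$. Together with (2.3), this proves

$$\operatorname{cl\,co}Y_0(u)\subset E(u)^-\subset\operatorname{cl\,co}M_0(u).\tag{3.6}$$

Theorem 1 therefore gives (1.4) in every case where the quoted identity holds. By (3.1) and (3.2), that identity fails in the example.
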